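# A Short Proof of the Expected Short-Fall Bound for Data-Driven Portfolios

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore (2013) bounded the expected short-fall probability of a max-min portfolio computed from $N$ returns, $q$ of which are discarded. This paper gives a short proof under the original hypotheses: iid returns, a polytope of portfolios, a unique optimizer, and discarded returns that fall below the optimal level. The proof averages a reciprocal likelihood over subsamples and applies Jensen's inequality. Its only geometric input is Helly's theorem, and it uses no result of scenario theory. It recovers both expectation bounds of the original paper and both sample-size conditions. For self-financing portfolios it gives a sharper bound in terms of relative entropy.

*Key words:* Portfolio optimization, Scenario design, Discarded constraints, Helly's theorem, Relative entropy.

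## 1 Preliminaries

Let $r(k)\in\mathbb R^n$ collect the returns of $n\ge1$ assets over period $k$. A portfolio $x\in\mathbb R^n$ earns $r(k)^\top x$ in that period. We adopt the model of [4].

**Assumption 1** *The vectors $r(1),r(2),\dots$ are independent and have a common, arbitrary law $\mathbb P$.*

**Assumption 2** *The admissible portfolios form a nonempty polytope $\mathcal X\subset\mathbb R^n$.*

Self-financing portfolios satisfy $\mathbf 1^\top x=1$, so that $0\notin\mathcal X$. We also cover polytopes that contain the origin.

The main result of [4], its Lemma 2, sharpened in its Lemma 3, bounds the expected probability that a new return falls short of the level computed from the data. It is obtained by integrating a binomial tail bound quoted from [3] (see also [9]), and most of the difficulty lies in that bound. The classical proofs [3,8] solve a moment problem for regular programs and then reduce degenerate programs to regular ones. A recent proof for general ordered decision rules [6] passes through a sharp finite-population bound and a limit.

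Shorter arguments are known for related statements. Leave-one-out symmetry bounds the mean when nothing is discarded [7], or when the removal rule is stable under deletion of observations [5]. The rules of [4] need not be stable. Comparing a sample with its subsamples goes back to Clarkson and Shor [11], and has been used for sampling with removal [10], stable compression [2] and scenario bounds [1,12,16]. The closest bound of this kind that we know is [1, Theorem 4]. It allows discarding, but does not exploit the fact that the discarded constraints are violated, which is what produces the leading term $q/N$ in [4]. Averaging over subsamples before applying Jensen's inequality is familiar from PAC-Bayesian compression bounds [14].

We combine these ideas by averaging the reciprocal of the exact probability of the observed violation pattern. The result is a convex function of the short-fall probability whose mean is bounded, and Jensen's inequality then bounds the expected short-fall probability directly. There is no moment problem, perturbation or limit, and degenerate programs need no separate treatment.

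## 2 The random allocation problem

### 2.1 Selection rules

Fix integers $N$ and $q$ with $0\le q\le N-n-1$, and put

$$
m=N-q,\qquad a=q+n,\qquad p=\frac aN,\qquad C=\binom{q+n}{q}.
$$

We say that a return $r$ *violates* $\theta=(x,\gamma)$ if $r^\top x<\gamma$. For a nonempty finite index set $J$, consider the linear program

$$
\max_{x\in\mathcal X,\ \gamma\in\mathbb R}\ \gamma\qquad\text{subject to: } r(i)^\top x\ge\gamma,\quad i\in J. \tag{1}
$$

Its optimal set is nonempty and compact. Let $\prec$ be the lexicographic order on $(\gamma,x_1,\dots,x_n)$, and let $\theta_J$ be the $\prec$-largest feasible point of (1). This point is optimal, and it is a semialgebraic, hence measurable, function of the data.

A *selection rule* is a measurable map that uses $r(1),\dots,r(N)$ to split $\{1,\dots,N\}$ into a retained set $\mathcal I$ of size $m$ and a discarded set $\mathcal D$ of size $q$. It is required that, almost surely, every discarded return violates the solution $\theta^*$ of (1) with $J=\mathcal I$. In [4] the rule must also ignore the order of the data; we do not need this.

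**Assumption 3** *Almost surely, problem (1) with $J=\mathcal I$ has a unique solution.*

This assumption serves only to identify $\theta^*$ with $\theta_{\mathcal I}$.

### 2.2 The expected short-fall probability

Define

$$
V(\theta)=\mathbb P\{r: r\text{ violates }\theta\},\qquad V^*=V(\theta^*),\qquad \mu=\mathbb E\,V^*,
$$

where the expectation is over the $N$ observed returns. The quantity to be bounded is $\mu$.

No return violates $\theta=0$. Consequently,

$$
\theta^*\ne0\ \text{ almost surely, if } q\ge1 \text{ or } 0\notin\mathcal X. \tag{2}
$$

We write

$$
\mathrm{kl}(p,z)=p\ln\frac pz+(1-p)\ln\frac{1-p}{1-z},\qquad
\bar\Phi(z;k,N)=\sum_{j=0}^{k}\binom Nj z^j(1-z)^{N-j}.
$$

## 3 Bounds on the short-fall probability

Throughout this section, Assumptions 1–3 hold and the selection rule is any rule as in Section 2.1. We begin with a deterministic fact.

**Lemma 1 (A few returns fix the solution)** *Let $I$ be a finite index set with $|I|\ge n+1$. Put $d=n$ if $\theta_I\neq0$, and $d=n+1$ otherwise. There is a set $B\subseteq I$ of size $d$ such that $\theta_J=\theta_I$ whenever $B\subseteq J\subseteq I$.*

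**Proof of Lemma 1:** see Appendix A.1.

The next lemma is the central step. For $t\in(0,1)$, let

$$
g_t(v)=\frac{t^n}{v^{q}}\left(\frac{1-tv}{1-v}\right)^{N-a},
$$

defined for $v\in(0,1)$, and also at $v=0$ when $q=0$.

**Lemma 2 (Subsample inequality)** *Almost surely $V^*$ lies in the domain of $g_t$, and for every $t\in(0,1)$,*

$$
\mathbb E\big[g_t(V^*)\,\mathbf 1\{\theta^*\ne0\}\big]\le\binom Nq. \tag{3}
$$

**Proof of Lemma 2:** see Appendix A.2.

Since $g_t$ is convex, the inequalities of Jensen and Markov turn (3) into bounds on the mean and on the tail.

**Theorem 1 (Relative-entropy bounds)** *Let*

$$
z_1=\frac1N\Big(a+\ln C+\sqrt{\ln^2C+2a\ln C}\Big).
$$

*(i) Suppose that $q\ge1$ or $0\notin\mathcal X$. Then either $\mu\le p$ or $N\,\mathrm{kl}(p,\mu)\le\ln C$. In particular,*

$$
\mu\le p+\sqrt{\frac{\ln C}{2N}}\qquad\text{and}\qquad\mu\le z_1. \tag{4}
$$

*(ii) If $q=0$, then $\mu\le (n+1)/(N+1)$.*

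*(iii) For every $z\in(p,1)$, $\ \mathbb P^N\{V^*>z\}\le C\,e^{-N\,\mathrm{kl}(p,z)}$.*

**Proof of Theorem 1:** see Appendix A.3.

The results of [4] follow, for every polytope $\mathcal X$ and every $0\le q\le N-n-1$.

**Corollary 1 (Lemmas 2, 3 and Corollary 1 of [4])** *Let $c=\sqrt{2n(1+\ln(q+n)-\ln n)-2\ln2}$ and $\omega(n,q)=c+1/c$. Then*

$$
\mu\le\frac qN+\frac nN+\frac{\omega(n,q)}{2\sqrt N}, \tag{5}
$$

$$
\mu\le z_1+\frac{C}{N+1}\sum_{j=0}^{q+n}I(1-z_1;N-j+1,j+1), \tag{6}
$$

*where $I$ is the regularized incomplete beta function, taken to be zero at negative arguments. Moreover, for $\beta,z_{\rm tol},z_{\rm exp}\in(0,1)$,*

$$
N\ge\frac2{z_{\rm tol}}\ln\beta^{-1}+\frac{4(q+n)}{z_{\rm tol}}\quad\Longrightarrow\quad\mathbb P^N\{V^*\le z_{\rm tol}\}>1-\beta, \tag{7}
$$

$$
N\ge\frac{4(q+n)}{z_{\rm exp}}\quad\Longrightarrow\quad\mu\le z_{\rm exp}. \tag{8}
$$

**Proof of Corollary 1:** see Appendix A.4.

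**Remark 1 (Comparison with [4])** Condition (13) of [4] adds a positive term of order $z_{\rm exp}^{-2}$ to the threshold in (8), so that term is unnecessary. Under the hypothesis of Theorem 1(i), the sum in (6) is unnecessary too. For $n=3$, $N=1000$ and $q=19$, a case used in [4], bound (5) is about $0.090$ and $z_1$ is about $0.049$, while Theorem 1(i) gives $\mu\le0.0447$.

The proof of (5) in [4] uses a Hoeffding bound with a prefactor $1/2$, its equation (A.4). That inequality does not hold on the whole stated range: for $N=2$, $a=1$, $z=1/2$ it would read $3/4\le1/2$. Corollary 1 shows that (5) is nevertheless correct.

The one remaining result in [4] is the tail bound that it quotes from [3]. Nothing above depends on it. We include a proof so that all the results of [4] are covered.

**Proposition 1 (Lemma 1 of [4])** *For $z\in(0,1)$, $\ \mathbb P^N\{V^*>z\}\le C\,\bar\Phi(z;q+n,N)$.*

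**Proof of Proposition 1:** see Appendix A.5.

## 4 Conclusions

Under the hypotheses of [4], the expected short-fall guarantee can be proved without first finding a sharp bound on the distribution of $V^*$. Many subsamples reproduce the optimal portfolio, and for each fixed subsample the remaining returns are independent test data. Averaging over subsamples gives (3), and the guarantee follows by convexity.

## A Appendix: proofs

### A.1 Proof of Lemma 1

We use Helly's theorem [15, Section 1.3]: if finitely many convex sets in $\mathbb R^d$ have no common point, then some $d+1$ or fewer of them have no common point. Factoring out a direction that the constraints do not see is in the spirit of the support rank of [17].

Let $G=\{\theta\in\mathcal X\times\mathbb R:\theta\succ\theta_I\}$, which is convex. For each $i\in I$ whose constraint is active at $\theta_I$, let $H_i=\{(x,\gamma):r(i)^\top x\ge\gamma\}$. The sets $G$ and $H_i$ have no common point, since a short step from $\theta_I$ towards such a point would give a feasible point larger than $\theta_I$.

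Each $H_i$ is invariant under translation by the subspace $\mathbb R\theta_I$. Hence the images of $G$ and the $H_i$ in the $d$-dimensional quotient $\mathbb R^{n+1}/\mathbb R\theta_I$ still have no common point. Helly's theorem selects at most $d+1$ of them with no common point. One of these is the image of $G$, because every $H_i$ contains the origin.

Let $B$ consist of the indices of the other selected sets, padded within $I$ to size $d$. If $B\subseteq J\subseteq I$, then $\theta_I$ is feasible for $J$ and no point of $G$ is. Thus $\theta_J=\theta_I$. $\square$

### A.2 Proof of Lemma 2

Fix disjoint sets $J,D\subseteq\{1,\dots,N\}$ with $J\neq\emptyset$ and $|D|=q$. Let $A_{J,D}$ be the event that, among the $N-|J|$ returns outside $J$, exactly those in $D$ violate $\theta_J$. By independence, its conditional probability given the returns in $J$ is

$$
\ell_J=V(\theta_J)^q\,\big(1-V(\theta_J)\big)^{m-|J|},
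$$

with $0^0=1$. So $\ell_J>0$ almost surely on $A_{J,D}$, and the variable $\mathbf 1_{A_{J,D}}/\ell_J$, taken to be zero when $\ell_J=0$, has mean at most one.

For each $D$, the weights $t^{|J|}(1-t)^{m-|J|}$ of the sets $J$ disjoint from $D$ sum to at most one. Therefore

$$
Z=\sum_{D}\sum_{J}t^{|J|}(1-t)^{m-|J|}\,\frac{\mathbf 1_{A_{J,D}}}{\ell_J}
\qquad\text{satisfies}\qquad \mathbb E Z\le\binom Nq .
$$

Now fix an outcome with $\theta^*\ne0$, outside the null sets above. Take $B\subseteq\mathcal I$ of size $n$ from Lemma 1. For $B\subseteq J\subseteq\mathcal I$ we have $\theta_J=\theta^*$, so $A_{J,\mathcal D}$ occurs. In particular $\ell_B>0$, which places $V^*$ in the domain of $g_t$ because $m-n\ge1$. Keeping only these terms of $Z$, and recalling that $m-n=N-a$, the binomial theorem gives

$$
Z\ \ge\ \frac{t^n}{(V^*)^q}\sum_{k=0}^{m-n}\binom{m-n}{k}t^k\Big(\frac{1-t}{1-V^*}\Big)^{m-n-k}=g_t(V^*).
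$$

If instead $\theta^*=0$, then $q=0$ and $V^*=0$, which is also in the domain. Since $Z\ge0$, taking expectations proves (3). $\square$

### A.3 Proof of Theorem 1

The function $g_t$ is convex, because

$$
\ln g_t(v)=n\ln t-q\ln v+(N-a)\sum_{k\ge1}\frac{1-t^k}{k}\,v^k
$$

is convex. Given $z\in(p,1)$, choose $t=n/(mz)$. Then $t<1$, since $n/m\le p$. Substitution gives

$$
\binom Nq\Big/g_t(z)=\binom Nq\frac{a^a\,m^m}{n^n\,N^N}\;e^{-N\,\mathrm{kl}(p,z)} .
$$

With $h(k)=k^k/k!$, the constant in front of the exponential equals $C\,\dfrac{h(n+q)/h(n)}{h(m+q)/h(m)}$. This is at most $C$, because $h(k+1)/h(k)=(1+1/k)^k$ increases with $k$ and $n<m$. Thus

$$
\binom Nq\Big/g_t(z)\le C\,e^{-N\,\mathrm{kl}(p,z)}. \tag{A.1}
$$

*(i)* Suppose that $\mu>p$. Since $V^*<1$ almost surely, we may take $z=\mu$. By (2), (3) and Jensen's inequality, $g_t(\mu)\le\binom Nq$. Then (A.1) gives $N\,\mathrm{kl}(p,\mu)\le\ln C$.

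For $z\in(p,1)$ we have

$$
\mathrm{kl}(p,z)=\int_p^z\frac{v-p}{v(1-v)}\,dv\ \ge\ \max\Big\{2(z-p)^2,\ \frac{(z-p)^2}{2z}\Big\}. \tag{A.2}
$$

Hence $2N(\mu-p)^2\le\ln C$ and $(N\mu-a)^2\le2N\mu\ln C$. Solving for $\mu$ yields (4), which is trivial when $\mu\le p$.

*(ii)* This is the leave-one-out argument of [7]. Draw $N+1$ returns and apply Lemma 1 to $I=\{1,\dots,N+1\}$. For $i\notin B$, the return $r(i)$ does not violate $\theta_{I\setminus\{i\}}=\theta_I$. So at most $n+1$ of the $N+1$ events "$r(i)$ violates $\theta_{I\setminus\{i\}}$" occur. When $q=0$, each has probability $\mu$.

*(iii)* For the chosen $t$ we have $(\ln g_t)'(z)=(Nz-a)/(z(1-z))>0$. By convexity, $g_t$ increases on $[z,1)$. Since $V^*>z$ implies $\theta^*\ne0$, (3) gives $g_t(z)\,\mathbb P^N\{V^*>z\}\le\binom Nq$. Now apply (A.1). $\square$

### A.4 Proof of Corollary 1

We use the standard estimates $C\le(ea/n)^n$ and $C\le2^a$.

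Suppose first that $q\ge1$ or $0\notin\mathcal X$. We have $\omega^2\ge c^2+2\ge2n\ln(ea/n)\ge2\ln C$, so the first bound in (4) implies (5). The second implies (6), whose sum is nonnegative. Also, $\ln C\le a$ gives $z_1\le(2+\sqrt3)a/N<4a/N$, which proves (8).

In the remaining case $q=0$, so $C=1$ and $z_1=n/N$. By Theorem 1(ii), $\mu\le(n+1)/(N+1)\le n/N+1/N$. This gives (8), and also (5) because $\omega\ge2$. Termwise integration shows that the right-hand side of (6) equals

$$
z_1+\int_{z_1}^1\bar\Phi(v;n,N)\,dv\ \ge\ \int_0^1\bar\Phi(v;n,N)\,dv=\frac{n+1}{N+1},
$$

so (6) holds as well.

Finally, put $z=z_{\rm tol}$. The hypothesis of (7) gives $z>p$ and, by (A.2),

$$
N\,\mathrm{kl}(p,z)\ge \frac{Nz}2-a\ge\ln\beta^{-1}+a.
$$

Theorem 1(iii) yields $\mathbb P^N\{V^*>z\}\le(2/e)^a\beta<\beta$. $\square$

This completes the proof of the main result of [4].

### A.5 Proof of Proposition 1

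No novelty is claimed for this supplement. Step 1 is a polynomial version of Kalai's dimension count [13]. The conclusion of Step 2 is contained in [6, Theorem 1], which is also obtained from a finite population. Step 3 follows [3,9].

*Step 1.* Fix $T\ge m$ returns and an integer $1\le j<T$. Call an $m$-element set $K\subseteq\{1,\dots,T\}$ *bad* if at least $j$ of the $T$ returns violate $\theta_K$. We claim that the number of bad sets is at most

$$
\sum_{i=0}^n\binom{j+i-1}{i}\binom{T-j+m-i-1}{m-i}. \tag{A.3}
$$

Let $U\subset\mathbb R^T$ consist of the vectors $(f(1),\dots,f(T))$, where $f$ is a polynomial of degree less than $T-j$. By interpolation, any $T-j$ coordinates can be prescribed freely on $U$. Choose linear coordinates $s_1,\dots,s_T$ in which $U=\{s_1=\dots=s_j=0\}$.

Consider a nonzero polynomial $w(y)=\sum_{K\text{ bad}}c_K\prod_{i\in K}y_i$. Among the sets with $c_K\neq0$, pick one with $\theta_K$ smallest. Then $\theta_K\ne0$, so Lemma 1 gives $B\subseteq K$ of size $n$ with $\theta_B=\theta_K$.

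If $c_{K'}\ne0$ and $K'\supseteq B$, then $\theta_{K'}\preceq\theta_B=\theta_K$, and equality holds by the choice of $K$. Thus $K'$ contains no violator of $\theta_K$. It follows that $\big(\prod_{i\in B}\partial/\partial y_i\big)w$ is a nonzero polynomial in at most $T-j$ of the $y_i$, so it does not vanish identically on $U$.

As this derivative has order $n$, the expansion of $w$ in the $s$ coordinates contains a monomial of degree at most $n$ in $s_1,\dots,s_j$. The linear map from $(c_K)$ to the coefficients of such monomials of total degree $m$ is therefore injective. Their number is (A.3).

*Step 2.* Let the returns be iid, put $W=V(\theta_{\{1,\dots,m\}})$, and take $j=\lceil zT\rceil$. By symmetry, the probability that $\{1,\dots,m\}$ is bad is at most (A.3) divided by $\binom Tm$. This ratio tends to $\bar\Phi(z;n,m)$ as $T\to\infty$.

On the event $W>z$, the strong law of large numbers shows that $\{1,\dots,m\}$ is almost surely bad for all large $T$. By Fatou's lemma, $W>z$ has probability at most $\bar\Phi(z;n,m)$. Since $z\in(0,1)$ is arbitrary, $W$ is stochastically dominated by the $\mathrm{Beta}(n+1,m-n)$ law.

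*Step 3.* Take a union bound over the possible discarded sets, and use the fact that $v^q\mathbf 1\{v>z\}$ is nondecreasing:

$$
\begin{aligned}
\mathbb P^N\{V^*>z\}&\le\binom Nq\,\mathbb E\big[W^q\mathbf 1\{W>z\}\big]\\
&\le\binom Nq\frac{m!}{n!\,(N-a-1)!}\int_z^1v^a(1-v)^{N-a-1}dv=C\,\bar\Phi(z;a,N).\qquad\square
\end{aligned}
$$
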